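\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Manifold Function Encoder: Elementary Proofs of Super-algebraic Convergence and Operator Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Manifold Function Encoder (MFE) of Hu, Jin and Zhang represents a manifold, together with a function on it, by finitely many moments. Their main result is that reconstruction from Legendre moments converges super-algebraically in dual norms, and their proof takes the rate from the theory of spectral methods. We give a short self-contained proof for the same encoder, the same decoder and the full range of exponents. It has two steps: discard the high frequencies of a test function, and take the Taylor polynomial of what is left. We also reprove the approximation theorem for MFE-based operator learning, under a weaker hypothesis, by a compactness argument that uses no decoder, tensor product or extension theorem.
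\end{abstract}

\section{Introduction}
A neural network that learns a PDE on varying domains must receive the domain, and the data on it, as a vector of fixed length. Hu, Jin and Zhang \cite{HJZ} obtain such a vector by integrating a fixed basis of the ambient cube over the manifold, once with weight $1$ and once with the given function as weight. This is the Manifold Function Encoder (MFE), on which the neural operator of \cite{MENO} has since been built. The main result of \cite{HJZ} is a convergence theorem (Theorem~1 and Corollary~1 there). For Legendre polynomials of degree less than $n$ in each of $d$ variables, it bounds the reconstruction error in the dual of $C^r$ by $\mathcal{O}(n^{s-r})$ whenever $\frac d2<s<r$. A second result (Theorem~2 there) says that a continuous operator on a compact set of manifold functions can be approximated through the encoder.

The convergence proof has a formal part and an analytic part. The formal part is a duality identity that moves the error onto a test function, as is usual in recovery from moments \cite{CHKW,KV}. The analytic part, which produces the rate, is an estimate for polynomial approximation in $H^s$ on the cube. In \cite{HJZ} it is quoted from Bernardi and Maday \cite[Theorem~7.3]{BM}. The spectral approach to such estimates passes through the Legendre differential operator, one-dimensional projectors, tensorization and interpolation of Sobolev spaces. The shortest other route we know is that of Babu\v{s}ka and Suri \cite{BS}. There one extends the function, makes it periodic by a trigonometric substitution and truncates the Fourier series. One must then identify the truncation as an algebraic polynomial and carry the Sobolev norms through the substitution in both directions.

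For operator learning, the proof in \cite{HJZ} combines the injective tensor product, Dugundji's extension theorem and the total boundedness of the set of all reconstructions. Zhu and Jin \cite[Theorem~3.1]{ZJ} later gave a more general theorem with a shorter proof. It first approximates the operator by a continuous map on the whole ambient normed space, by a quoted lemma, and then composes that map with a convergent decoder. Oliveira and Pestov \cite{OP} prove a related theorem, in which the encoder may be chosen freely, by a partition of unity and Kat\v{e}tov's extension theorem.

In this note we prove both results directly. For the rate, we cut off the Fourier transform at frequency $n/(3d)$ and take the Taylor polynomial of degree $n-1$. The cut-off costs $n^{s-r}$, and the Taylor remainder is exponentially small. No property of Legendre polynomials is used beyond their span, and there is no change of variables, tensorization or interpolation. For operator learning, we place the partition of unity in the finite-dimensional space of codes, so that nothing has to be extended or decoded.

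The tools are classical. Fast polynomial approximation of band-limited functions goes back to Bernstein (see \cite{Timan}), and its dual form is used to compare distributions with matching moments \cite{GKK}. As we recall it, the proof of the simultaneous Jackson theorem of Bagby, Bos and Levenberg \cite{BBL} follows the same two-step plan in the uniform norm, with a convolution kernel. Since the MFE decoder comes from a Hilbert space projection, a sharp cut-off suffices here, and it treats fractional $s$ at no extra cost. The duality identity is that of \cite{HJZ}, and our partition of unity is that of the Schauder projection (see, e.g., \cite[Lemma~3.5]{LS}).

\textbf{Contributions.} (i) We prove the super-algebraic convergence of MFE at full strength, with the quoted approximation theorem replaced by two elementary estimates. (ii) We prove the operator approximation theorem independently of the convergence theory, assuming only that the bases approximate continuous functions. (iii) We show that the same arguments cover H\"older test functions and weak-$*$ compact sets of inputs.

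Section~\ref{sec:setup} fixes the notation. The convergence theorem is proved in Section~\ref{sec:MFE} and the operator approximation theorem in Section~\ref{sec:learning}. Section~\ref{sec:further} contains variants that the main proofs do not need, and Section~\ref{sec:conclusions} concludes.

\section{Problem Setup}\label{sec:setup}
Let $V:=[0,1]^d$ and $0\leq k\leq d$. Following \cite{HJZ}, a manifold function is a pair $(M,f_M)$. Here $M\subset V$ is a finite union of compact $k$-dimensional Lipschitz manifolds of finite Hausdorff measure $\mathcal{H}^k$, overlapping only in lower dimension, and $f_M\in L^2(M)$. The set of these pairs is $X_k$. We identify $(M,f_M)$ with the pair of functionals $v=(v^1,v^2)$ given by
\begin{equation}
    \langle v^1,\phi\rangle:=\int_M\phi\,d\mathcal{H}^k,\qquad
    \langle v^2,\phi\rangle:=\int_Mf_M\,\phi\,d\mathcal{H}^k,\qquad \phi\in C(V).
\end{equation}
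Nothing is lost, since $M$ is the support of the measure $v^1$ and $f_M$ is the density of $v^2$ with respect to it. We write $\langle v,\phi\rangle\in\R^2$ for the pair of values. Put
\begin{equation}
    Z_r:=(C^r(V))'\times(C^r(V))',
\end{equation}
normed by the sum of the two dual norms. The metric of $X_k$ is the one inherited from $Z_0$.

Until Section~\ref{sec:further}, $r$ is an integer and $s\in[0,r]$ is real. Constants implied by $\lesssim$ depend only on $d,r,s$ and the choice of norms. We normalize the Fourier transform and the Sobolev norms by
\begin{equation}
    \phi(x)=\int_{\R^d}\hat\phi(\xi)e^{ix\cdot\xi}\,d\xi,\qquad
    \norm{\phi}_{H^s(\R^d)}^2=\int_{\R^d}(1+|\xi|^2)^s|\hat\phi(\xi)|^2\,d\xi .
\end{equation}
The space $H^s(V)$ consists of the restrictions to $V$ of elements of $H^s(\R^d)$. It may carry any Hilbert norm equivalent to the quotient norm, which includes the usual integer-order and Slobodeckij norms \cite[Chapter~3]{McLean}. We use two textbook facts and recall their proofs.

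\textbf{Extension.} Every $\phi\in C^r(V)$ has a $C^r$ extension to $\R^d$, supported in a fixed box and again denoted by $\phi$, with
\begin{equation}\label{eq:ext}
    \norm{\phi}_{H^s(V)}\lesssim\norm{\phi}_{H^r(\R^d)}\lesssim\norm{\phi}_{C^r(\R^d)}\lesssim\norm{\phi}_{C^r(V)}.
\end{equation}
Indeed, across the face $x_1=0$ use the reflection $\phi(-\tau,x'):=\sum_{j=1}^{r+1}c_j\phi(\tau/j,x')$, $0<\tau\leq1$, of \cite{Hestenes}. The derivatives up to order $r$ match if the $c_j$ solve the Vandermonde system $\sum_jc_j(-1/j)^l=1$, $0\leq l\leq r$. Treat the $2d$ faces in turn, and multiply by a fixed smooth cut-off equal to $1$ on $V$.

\textbf{Embedding.} If $s>\frac d2$, then $(1+|\xi|^2)^{-s}$ is integrable, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:emb}
    \sup_{\R^d}|\phi|\leq\norm{\hat\phi}_{L^1}\lesssim\norm{\phi}_{H^s(\R^d)},
    \qquad\text{hence}\qquad \norm{\cdot}_{C(V)}\lesssim\norm{\cdot}_{H^s(V)}.
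\end{equation}

\section{Manifold Function Encoder}\label{sec:MFE}
We recall the construction of \cite{HJZ}. For each $n\geq1$, let $\phi_{n,1},\dots,\phi_{n,\kappa(n)}\in C(V)$ be linearly independent, with span $S_n$. The spaces $S_n$ need not be nested. The encoder is
\begin{equation}
    \Phi_n:Z_0\to\R^{2\kappa(n)},\qquad \Phi_n(v):=\big(\langle v,\phi_{n,m}\rangle\big)_{1\leq m\leq\kappa(n)}.
\end{equation}
When $S_n\subset H^s(V)$, let $\Pi_n^s$ be the $H^s(V)$-orthogonal projection onto $S_n$, and define $e_{n,m}^*\in(C^r(V))'$ by
\begin{equation}\label{eq:coeff}
    \Pi_n^s\phi=\sum_m\langle e_{n,m}^*,\phi\rangle\,\phi_{n,m}.
\end{equation}
The decoder and the reconstruction mapping are
\begin{equation}
    \Psi_n^{r,s}\big((a_m,b_m)_m\big):=\Big(\sum_ma_me_{n,m}^*,\ \sum_mb_me_{n,m}^*\Big)\in Z_r,\qquad
    P_n^{r,s}:=\Psi_n^{r,s}\circ\Phi_n.
\end{equation}

\subsection{Convergence Theory}
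Two conditions on the bases appear in \cite{HJZ}.

\begin{definition}[approximating and $(r,s,t)$-convergence sequences]
The family $\{\phi_{n,m}\}$ is an approximating sequence of bases if every $\phi\in C(V)$ is the uniform limit of some sequence $\psi_n\in S_n$. It is an $(r,s,t)$-convergence sequence if $S_n\subset H^s(V)$ for all $n$ and
\begin{equation}
    E_n:=\sup_{\norm{\phi}_{C^r(V)}\leq1}\norm{\phi-\Pi_n^s\phi}_{C(V)}=\mathcal{O}(n^{-t}).
\end{equation}
\end{definition}

\noindent For $t>0$ the second condition implies the first, because $C^r(V)$ is dense in $C(V)$. All the analysis behind super-algebraic convergence is contained in the next statement.

\begin{property}\label{prop:poly}
Let $\frac d2<s<r$. If each $S_n\subset H^s(V)$ contains the polynomials of total degree less than $n$, then $\{\phi_{n,m}\}$ is an $(r,s,r-s)$-convergence sequence.
\end{property}

\begin{proof}
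Let $n>r$ and $\norm{\phi}_{C^r(V)}\leq1$, and extend $\phi$ to $\R^d$. By \eqref{eq:ext} and \eqref{eq:emb}, $\norm{\hat\phi}_{L^1}\lesssim\norm{\phi}_{H^r(\R^d)}\lesssim1$. Set
\begin{equation}
    R:=\frac{n}{3d},\qquad g(x):=\int_{|\xi|\leq R}\hat\phi(\xi)e^{ix\cdot\xi}\,d\xi .
\end{equation}
The function $g$ is real and smooth. Let $T\in S_n$ be its Taylor polynomial of degree $n-1$ at the origin.

Since $\phi-g$ has only frequencies $|\xi|>R$, the definition of the norms gives
\begin{equation}\label{eq:high}
    \norm{\phi-g}_{H^s(\R^d)}\leq R^{s-r}\norm{\phi}_{H^r(\R^d)}\lesssim n^{s-r}.
\end{equation}

Since $g$ has only frequencies $|\xi|\leq R$, its partial derivatives of order $n$ are bounded by $R^n\norm{\hat\phi}_{L^1}$. For $|\alpha|\leq r$, the Taylor polynomial of $\partial^\alpha g$ of degree $n-|\alpha|-1$ is $\partial^\alpha T$. Thus, for $x\in V$, Taylor's theorem gives
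\begin{equation}\label{eq:low}
    |\partial^\alpha(g-T)(x)|
    \leq\frac{(x_1+\dots+x_d)^{n-|\alpha|}}{(n-|\alpha|)!}\,R^n\norm{\hat\phi}_{L^1}
    \lesssim n^r\,\frac{(dR)^n}{n!}
    \leq n^r\Big(\frac e3\Big)^n,
\end{equation}
where we used $n!\leq n^r(n-|\alpha|)!$ and $n!\geq(n/e)^n$. As $e<3$, it follows that $\norm{g-T}_{C^r(V)}\lesssim n^{s-r}$.

The projection $\Pi_n^s\phi$ is at least as close to $\phi$ in $H^s(V)$ as $T$ is. With \eqref{eq:emb} and \eqref{eq:ext}, this yields
\[
    \norm{\phi-\Pi_n^s\phi}_{C(V)}\lesssim\norm{\phi-T}_{H^s(V)}
    \lesssim\norm{\phi-g}_{H^s(\R^d)}+\norm{g-T}_{C^r(V)}\lesssim n^{s-r}.\qedhere
\]
\end{proof}

One identity now transfers the estimate from test functions to manifold functions.

\begin{theorem}[convergence rate; {\cite[Theorem~1]{HJZ}}]\label{thm:rate}
For every $(r,s,t)$-convergence sequence and every bounded set $K\subset X_k$, in particular every compact one,
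\begin{equation}
    \sup_{v\in K}\norm{v-P_n^{r,s}v}_{Z_r}=\mathcal{O}(n^{-t}).
\end{equation}
\end{theorem}

\begin{proof}
Applying $v$ to \eqref{eq:coeff} gives $\langle v,\Pi_n^s\phi\rangle=\langle P_n^{r,s}v,\phi\rangle$ for $\phi\in C^r(V)$. Hence $\langle v-P_n^{r,s}v,\phi\rangle=\langle v,\phi-\Pi_n^s\phi\rangle$, and so $\norm{v-P_n^{r,s}v}_{Z_r}\leq E_n\norm{v}_{Z_0}$.
\end{proof}

Let $\ell_i$ be the Legendre polynomial of degree $i$ on $[0,1]$. The products $\ell_{i_1}\otimes\cdots\otimes\ell_{i_d}$ with $0\leq i_1,\dots,i_d<n$ span the polynomials of degree less than $n$ in each variable. Property~\ref{prop:poly} therefore applies to them, and Theorem~\ref{thm:rate} gives the super-algebraic rate.

\begin{corollary}[Legendre basis; {\cite[Corollary~1]{HJZ}}]\label{cor:legendre}
For the tensor Legendre basis, every compact $K\subset X_k$ and all $\frac d2<s<r$,
\begin{equation}
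    \sup_{v\in K}\norm{v-P_n^{r,s}v}_{Z_r}=\mathcal{O}\big(n^{-(r-s)}\big).
\end{equation}
\end{corollary}

\begin{remark}
Testing with $v=(\delta_x,0)$, $x\in V$, shows that the norm of $I-P_n^{r,s}:Z_0\to Z_r$ is exactly $E_n$. In this sense Theorem~\ref{thm:rate} is the transpose of its hypothesis, which is why the simplification has to be made in Property~\ref{prop:poly}.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:rate} works for any finite tuple of bounded functionals on $C(V)$. The same rates thus hold for the joint manifold functions and the manifold functions with different measures of \cite[Sections~5.1 and~5.2]{HJZ}.
\end{remark}

\section{MFE for Operator Learning}\label{sec:learning}
The following theorem contains \cite[Theorem~2]{HJZ}, where the bases are required to form an $(r,s,t)$-convergence sequence with $t>0$.

\begin{theorem}\label{thm:learning}
Let $\{\phi_{n,m}\}$ be an approximating sequence of bases, $K\subset X_k$ a compact set, $Y$ a normed space and $\G:K\to Y$ continuous. For every $\epsilon>0$ there are positive integers $p,q$, a continuous map $\tilde\G:\R^{2\kappa(q)}\to\R^p$ and a linear map $u:\R^p\to Y$ with
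\begin{equation}
    \sup_{v\in K}\norm{\G(v)-u\circ\tilde\G(\Phi_q(v))}_Y<\epsilon.
\end{equation}
\end{theorem}

\begin{proof}
We may assume $K\neq\varnothing$. Consider the compact set
\[
    D:=\{(v,w)\in K\times K:\norm{\G(v)-\G(w)}_Y\geq\epsilon/2\}.
\]

1. \emph{Some $\Phi_q$ separates all pairs in $D$.} Otherwise, for each $n$ there is $(v_n,w_n)\in D$ such that $v_n-w_n$ vanishes on $S_n$. A subsequence converges to some $(v,w)\in D$. Given $\phi\in C(V)$, take $\psi_n\in S_n$ tending uniformly to $\phi$. Since $K$ is bounded,
\[
    \langle v_n-w_n,\phi\rangle=\langle v_n-w_n,\phi-\psi_n\rangle\to0 .
\]
Hence $v=w$, which is impossible in $D$. Fix a separating $q$. By compactness there is $\delta>0$ with
\begin{equation}\label{eq:sep}
    |\Phi_q(v)-\Phi_q(w)|\geq2\delta\qquad\text{for all }(v,w)\in D.
\end{equation}

2. \emph{Average over nearby codes.} Choose $z_1,\dots,z_p\in K$ whose codes form a $\delta$-net of the compact set $\Phi_q(K)$, and define
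\[
    h_i(y):=\max\{0,\,2\delta-|y-\Phi_q(z_i)|\},\qquad
    \tilde\G:=\frac{(h_1,\dots,h_p)}{\max\{\delta,\,h_1+\dots+h_p\}},\qquad
    u(a):=\sum_{i=1}^pa_i\G(z_i).
\]
The map $\tilde\G$ is continuous on all of $\R^{2\kappa(q)}$. Let $v\in K$ and $y=\Phi_q(v)$. Some $h_i(y)$ is at least $\delta$, so $u(\tilde\G(y))$ is a convex combination of those $\G(z_i)$ with $h_i(y)>0$. For these $i$, \eqref{eq:sep} gives $(v,z_i)\notin D$. Each such $\G(z_i)$ is therefore within $\epsilon/2$ of $\G(v)$, and so is their convex combination.
\end{proof}

\section{Further Developments}\label{sec:further}

\subsection{Non-integer Smoothness}
Corollary~\ref{cor:legendre} remains true if $r=l+\theta$, with $l$ an integer and $0<\theta<1$, and $C^r$ is read as the H\"older space $C^{l,\theta}$. The inclusion $C^r\subset H^r$ then fails, so \eqref{eq:high} needs another justification. Bernstein's dyadic argument supplies it.

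Let $\norm{\phi}_{C^r(V)}\leq1$. The reflection of order $l$ still gives an extension supported in a fixed box with $\norm{\phi}_{C^r(\R^d)}\lesssim1$. For $\rho\geq1$, translation by $1/\rho$ in the $j$-th coordinate changes $\partial_j^l\phi$ by $\mathcal{O}(\rho^{-\theta})$ in $L^2$. By Plancherel's theorem,
\[
    \int_{\R^d}\sum_{j=1}^d|\xi_j|^{2l}\,|e^{i\xi_j/\rho}-1|^2\,|\hat\phi(\xi)|^2\,d\xi\lesssim\rho^{-2\theta}.
\]
On the shell $\rho<|\xi|\leq2\rho$, some $j$ satisfies $d^{-1/2}\leq|\xi_j|/\rho\leq2$. The integral of $|\hat\phi|^2$ over this shell is therefore $\mathcal{O}(\rho^{-2r})$. Summing over $\rho=R,2R,4R,\dots$ gives, for $s<r$ and $R\geq1$,
\[
    \int_{|\xi|>R}(1+|\xi|^2)^s|\hat\phi(\xi)|^2\,d\xi\lesssim R^{2(s-r)}.
\]
This replaces \eqref{eq:high} for $n\geq3d$. The case $R=1$ also gives $\norm{\phi}_{H^s(\R^d)}\lesssim1$, so the decoder is well defined and $\norm{\hat\phi}_{L^1}\lesssim1$. The rest of the proof of Property~\ref{prop:poly} goes through with $g-T$ estimated in $C^{l+1}(V)$, and the proof of Theorem~\ref{thm:rate} is unchanged.

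\subsection{Moving Manifolds}
Compactness in $X_k$ is a strong requirement. Two distinct circles of length $L$ meet in at most two points, so their distance in $X_1$ is at least $2L$. A compact set thus contains only finitely many translates of a given circle. Translation is continuous, however, in the weak-$*$ topology of $Z_0$.

Theorem~\ref{thm:learning} holds with the same proof when $K$ is weak-$*$ compact and $\G$ is continuous for that topology. Indeed, $K$ is then bounded by the uniform boundedness principle, it is metrizable because $C(V)$ is separable, and the maps $v\mapsto\langle v,\phi\rangle$ are continuous on it. The proof uses nothing else about the topology.

\subsection{Fourier Basis}
In the periodic setting of \cite[Section~5.4]{HJZ}, the cube is replaced by $\mathbb{T}^d$ and $\Pi_n^0$ truncates the Fourier series to the frequencies $\nu\in\mathbb{Z}^d$ with $|\nu|_\infty<n$. The low-frequency part already lies in $S_n$, so the Taylor step disappears. For integer $r>\frac d2$, the Cauchy--Schwarz inequality gives the familiar bound
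\[
    \norm{\phi-\Pi_n^0\phi}_{C(\mathbb{T}^d)}\leq\sum_{|\nu|_\infty\geq n}|\hat\phi(\nu)|
    \lesssim\Big(\sum_{|\nu|_\infty\geq n}|\nu|^{-2r}\Big)^{1/2}\norm{\phi}_{H^r(\mathbb{T}^d)}
    \lesssim n^{\frac d2-r}\norm{\phi}_{C^r(\mathbb{T}^d)}.
\]
By the identity in Theorem~\ref{thm:rate}, this implies the rate $\mathcal{O}(n^{s-r})$ stated in \cite{HJZ} for every $\frac d2<s<r$.

\section{Conclusions}\label{sec:conclusions}
The super-algebraic convergence of MFE follows from the frequency cut-off \eqref{eq:high}, the Taylor remainder \eqref{eq:low} and one duality identity. It depends on the basis only through the fact that its span contains the polynomials of total degree less than $n$. The operator approximation theorem needs neither a rate nor a decoder. It holds because, on a compact set, a single encoder separates all pairs of inputs whose outputs are far apart.

\end{document}
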